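# Non-parametric identifiability of synthetic control models when no donor is invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control models reconstruct the untreated outcome of a target unit from the outcomes of donor units. Zeitler, Vlontzos and Gilligan-Lee (2023) justified this by assuming that causal mechanisms are invariant over time. Later non-parametric results still need some invariant donors. We prove identifiability when there are none. Suppose that before the intervention any $r$ of the $N$ donors are proxies for the latent state. Afterwards, at each latent state, an unknown set of $s$ donors may change arbitrarily, and this set may vary with the state. If $N\ge rs+r+s$, the observed data determine the whole counterfactual distribution, for an arbitrary latent space. With finitely many latent states, the changed set may also be random, and a single function of the donors, determined by pre-intervention data, is valid at all time points. In that case the bound $rs+r+s$ is optimal for every $r$ and $s$. We also give a sensitivity analysis: if every donor drifts by $\varepsilon$, the bias of this function is $O(\varepsilon^{s+1})$.

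## 1 Introduction

Many interventions are applied once, to one unit, so their effect cannot be measured by a randomised trial. *Synthetic control* methods (Abadie et al., 2010) learn how the target unit relates to a pool of donor units before the intervention, and use that relationship to predict the untreated target afterwards.

Consider a city that introduces a congestion charge. Traffic in the city and in nearby towns has common unobserved causes, such as where people currently want to travel. The towns are therefore proxies for these causes. Zeitler et al. (2023, Theorem 3.2) showed that if causal mechanisms are invariant, and completeness and regularity conditions hold, then one function $h$ of the donors $x^t$ satisfies
$$\mathbb E\left(y^t\mid \mathrm{do}(I^t=0),I^t=1\right)=\mathbb E\,h(x^t)$$
at every time $t$. Here $y^t$ is the target and $I^t$ indicates the intervention.

However, the charge also diverts traffic. Under one pattern of demand it goes to the towns in the north, and under another to those in the south. Few towns are affected under any one pattern, but every town may be affected under some pattern. Then no donor has an invariant mechanism, and there is no valid donor to select. The data cannot be split by demand pattern either, because the pattern is latent.

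In this paper we show that the counterfactual is identified in this situation. Our main contributions are:

1. We replace invariance of the donors by a bound of $s$ changed donors at each latent state. With $N\ge rs+r+s$, the full counterfactual distribution is determined by the observed distributions (Theorem 3.3). The changed mechanisms are arbitrary, and the target needs no bridge function. Changes may also accumulate over time, provided the donors remain proxies along the way.
2. For finitely many latent states, we obtain the displayed equation, with one $h$ for all time points, without any invariant donor (Theorem 3.4).
3. We show that the bound on $N$ in these two theorems cannot be lowered, and that the second fails for a continuous latent state (Theorem 3.6).
4. We bound the bias when all donors drift at once (Theorem 3.7).

**Paper organisation.** After reviewing related work, we prove identifiability at one time point, then across one change of mechanisms, and then at all time points. We next study what happens when the assumptions fail, and end with a numerical example.

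## 2 Related work

**Identifiability of synthetic controls.** The function $h$ of Zeitler et al. (2023) solves an equation conditional on the latent state. Shi et al. (2021) recover such a *bridge function* from observed data using a second group of proxies, following Miao et al. (2018). Qiu et al. (2024) add weighting and doubly robust formulae, and identify the counterfactual distribution. These results need a known group of invariant donors.

Our first step, Theorem 3.1, belongs to the family of uniqueness results of Kruskal (1977), Hu and Schennach (2008) and Allman et al. (2009). We borrow their idea of letting a third measurement act as a multiplication operator, and prove the version we need. Our contribution starts with Theorem 3.2.

**Invariant causal mechanisms and invalid donors.** O'Riordan and Gilligan-Lee (2024) screen donors by forecasting them, which requires that the latent dynamics do not shift at the intervention. The closest identification result we know is that of He et al. (2024, revised 2026). It concerns a linear factor model with $r$ factors in which an unknown set of at least $\lfloor N/2\rfloor+r$ units has zero average spillover. In proximal causal inference, Rakshit et al. (2025) take a median over outcome proxies of which a majority are valid, and Yu et al. (2025) allow invalid treatment proxies when the outcome proxies are valid. In all these works validity is a property of a whole donor or proxy, and some must have it.

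That few mechanisms change at once is the sparse mechanism shift hypothesis (Schölkopf et al., 2021). We impose it only at each latent state separately. Its version with a random changed set resembles cellwise contamination (Alqallaf et al., 2009). Our proof uses the decomposition of Hoeffding (1948), and products of mean-zero functions, which Sun et al. (2023) used against invalid instruments.

**Sensitivity analysis.** The linear-model bias bounds of Zeitler et al. (2023) and O'Riordan and Gilligan-Lee (2024) are of first order in the violation. For a binary latent variable, Egami and Shin (2026), building on Zhou and Tchetgen Tchetgen (2024), combine three proxies into a polynomial bridge that is insensitive to first-order errors. This is essentially the binary case $r=s=1$ of the function in Theorem 3.4. Insensitivity of higher order is studied by Mackey et al. (2018). For identically distributed, finite-valued donors, constructing our function is an interpolation problem, and our count agrees with the regularity bound for powers of an ideal of points (Chandler, 1997).

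## 3 Methods

### 3.1 Non-parametric identifiability from proxies and sparse mechanism shifts

All spaces are standard Borel, all functions are measurable, and $r,s\ge1$. An *$r$-set* is a set of $r$ donors. Time $0$ precedes the intervention and times $t\ge1$ follow it. Distributions at time $0$ are conditional on $I^0=0$, and those at time $t\ge 1$ on $I^t=1$.

**Definition 3.1 (Synthetic control model).** A model has latent states $u^t\in\mathcal U$ with laws $\nu^t$, donors $x^t=(x^t_1,\dots,x^t_N)$ with conditional laws $K^t(\cdot\mid u)$, and a target $y^t=g^t(u^t,I^t,\epsilon^t_y)$ with $\epsilon_y^t$ independent of $(u^t,I^t)$. We require that:

1. the law $G(\cdot\mid u)$ of $g^t(u,0,\epsilon^t_y)$ does not depend on $t$;
2. $y^0,x^0_1,\dots,x^0_N$ are independent given $u^0$.

We observe the law $P^0$ of $(y^0,x^0)$ and the laws $Q^t$ of $x^t$. We want
$$P\left(y^t\in\cdot\mid \mathrm{do}(I^t=0),I^t=1\right)=\int G(\cdot\mid u)\,\nu^t(du).\tag{1}$$
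Only the target's untreated mechanism is assumed invariant. Some such assumption is unavoidable, since that mechanism generates no data after the intervention.

Write $Kf(u)=\int f\,dK(\cdot\mid u)$. A *bridge* for a function $v(u)$ from a set of donors $A$ is a bounded function $h(x_A)$ with $Kh=v$ almost everywhere. A class of bounded functions is *determining* if the only finite signed measure annihilating it is zero. Products of determining classes are determining on the product space, as one sees by replacing the factors by indicators one at a time.

**Definition 3.2 (Proxies).** The donors are *$r$-proxies* at time $t$ if $K^t=\bigotimes_jK^t_j$ and the following hold.

- **(P1)** For every $r$-set $A$, if a finite signed measure $\rho\ll\nu^t$ satisfies $\int K^tf\,d\rho=0$ for all bounded $f(x_A)$, then $\rho=0$.
- **(P2)** There are determining classes $\Phi_j\ni1$ of functions of $x_j$ such that, for all $r$-sets $A,B$ and all $\phi_j\in\Phi_j$, the function $K^t\prod_{j\in A}\phi_j$ has a bridge from $B$.

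Condition (P1) is the usual completeness condition of proximal inference. Condition (P2) says that donors have synthetic controls among the other donors. It follows from (P1) when there are finitely many latent states. Appendix A checks both conditions for linear and non-linear factor models. The completeness condition of Zeitler et al. runs in the opposite direction and excludes redundant donors, so neither set of proxy conditions contains the other. Theorem 3.6 shows that redundancy is needed once invariance is dropped.

**Definition 3.3 (Sparse mechanism shift).** Let $K^b=\bigotimes_j K_j^b$. Time $t$ is an *$s$-sparse shift* of time $b$ if $\nu^t\ll\nu^b$ and there is a random set $S$ of at most $s$ donors such that, given $(u^t,S,x^t_S)$, the other donors have law $\bigotimes_{j\notin S}K^b_j(\cdot\mid u^t)$. The shift is *state-determined* if $S$ is a function of $u^t$.

Invariance is the case $S=\emptyset$. The donors in $S$ may be uninformative, may imitate another latent state, and may depend on each other or on the treated target. The overlap condition $\nu^t\ll\nu^b$ is needed because $G$ is unrestricted at states never seen before.

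We start with a single time point. A tilde marks the objects of a second model.

**Theorem 3.1.** *Let $N\ge2r+1$. Suppose two models have the same $P^0$, and in both the donors are $r$-proxies at time $0$. Then a Borel isomorphism between sets of full measure carries $(\nu^0,G,K^0)$ to $(\tilde\nu^0,\tilde G,\tilde K^0)$. Moreover, for every $r$-set $A$, the map $\theta_A(u)=(K^0_j(\cdot\mid u))_{j\in A}$ is injective on a set of full measure.*

*Proof.* We drop the time index. Let $w$ be a bounded function of at most $r+1$ donors with $Kw=0$. Choose an $r$-set $A$ disjoint from these donors. For all bounded $f(x_A)$,
$$\int\tilde Kw\,\tilde Kf\,d\tilde\nu=\mathbb E(wf)=\int Kw\,Kf\,d\nu=0 .$$
By (P1), $\tilde Kw=0$.

Let $\mathcal V\subset L^2(\nu)$ be the space of functions that have a bridge from every $r$-set. For $v\in\mathcal V$ with such a bridge $h$, put $Tv=\tilde Kh$. By the previous paragraph, bridges from $r$-sets that differ in at most one donor give the same $Tv$. Any two $r$-sets are linked by such exchanges, so $T$ is well defined and linear, and $T1=1$. Taking bridges $h,h'$ for $v,v'$ from disjoint sets gives
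$$\langle v,v'\rangle=\mathbb E(hh')=\langle Tv,Tv'\rangle .$$

Fix an $r$-set $A$. The functions $K\prod_{j\in A}\phi_j$, with $\phi_j\in\Phi_j$, lie in $\mathcal V$ by (P2). Their span is dense, by (P1) and because the products are determining. Their images $\tilde K\prod_{j\in A}\phi_j$ have dense span in $L^2(\tilde\nu)$ for the same reason. Hence $T$ extends to a unitary map.

Let $f$ be a bounded function of the target or of one donor, with conditional means $a(u)$ and $\tilde a(\tilde u)$ in the two models. As $N\ge2r+1$, we can take $h,h'$ from disjoint sets that avoid this unit. Then
$$\langle av,v'\rangle=\mathbb E(fhh')=\langle\tilde a\,Tv,Tv'\rangle .$$
By density, $T(av)=\tilde a\,Tv$ on all of $L^2(\nu)$. Starting from $v=1$ and iterating, we get $\int a_1\cdots a_n\,d\nu=\int\tilde a_1\cdots\tilde a_n\,d\tilde\nu$ for any such conditional means. Moments determine the joint law of bounded variables. So $\theta(u)=(G(\cdot\mid u),K_1(\cdot\mid u),\dots,K_N(\cdot\mid u))$ has the same law in both models.

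The density statement also shows that every Borel subset of $\mathcal U$ agrees, up to a null set, with a $\theta_A$-measurable set. Apply this to a countable family that separates points. It follows that $\theta_A$, and hence $\theta$, is injective on a Borel set of full measure. The same holds for $\tilde\theta$. An injective Borel map between standard Borel spaces is a Borel isomorphism onto a Borel set (the Lusin–Souslin theorem). So $\tilde\theta^{-1}\circ\theta$ is the required map. ∎

This argument cannot be repeated after the intervention, when the donors need not be proxies or even conditionally independent. The next theorem is the central step.

**Theorem 3.2.** *Let $N\ge rs+r+s$, and let the donors be $r$-proxies under $(\nu,K)$. Let $\Gamma$ and $\tilde\Gamma$ be the joint laws of $(u,x)$ under two $s$-sparse shifts of $(\nu,K)$. Suppose that both shifts are state-determined, or that $\nu$ has finite support. If $\Gamma$ and $\tilde\Gamma$ have the same $x$-marginal, then $\Gamma=\tilde\Gamma$.*

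*Proof.* For bounded $\Psi(u,x)$, let $M_j\Psi$ be the result of integrating $x_j$ against $K_j(\cdot\mid u)$, and put $M_A=\prod_{j\in A}M_j$. These are commuting projections, and they commute with multiplication by functions of $u$. For a set of donors $J$ define
$$\pi_J=M_{J^c}\prod_{j\in J}(1-M_j),\qquad\Lambda_J(\Psi)=\int\pi_J\Psi\,d(\Gamma-\tilde\Gamma).$$
Each $\Lambda_J$ is a finite signed measure that vanishes over $\nu$-null sets of states, and $\sum_J\Lambda_J=\Gamma-\tilde\Gamma$.

If $j\notin S$, then $(1-M_j)\Psi$ has mean zero given $(u,S)$. Hence $\pi_J\Psi$ has conditional mean zero unless $J\subset S$. This has two consequences:

- **(a)** $\Lambda_J=0$ when $|J|>s$.
- **(b)** For state-determined shifts, $\Lambda_J$ vanishes over the states where $J$ is contained in neither $S(u)$ nor $\tilde S(u)$.

Suppose $\Gamma\ne\tilde\Gamma$. Choose $J$ of largest size with $\Lambda_J\ne0$, and put $p=|J|\le s$. Empty products below equal $1$. Note that
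$$N-p(r+1)\ \ge\ (s-p)(r+1)+r\ \ge\ \max\{r,\ 2(s-p)+1\}.\tag{2}$$

*Step 1: an identity that holds on every set of states.* Let $E_j$, $j\in J$, be disjoint sets of $r+1$ donors. Let $w_j(x_{E_j})$ be bounded with $Kw_j=0$, and put $w=\prod_{j\in J}w_j$. Call $L$ a *transversal* if it consists of one donor from each $E_j$. We claim that
$$\rho(B):=\sum_{L\text{ transversal}}\Lambda_L(1_B\,w)=0\quad\text{for every Borel }B\subset\mathcal U.\tag{3}$$

By (2) there is an $r$-set $A$ disjoint from all the $E_j$. For bounded $f(x_A)$, equality of the $x$-marginals and maximality of $p$ give
$$\sum_{|L|\le p}\Lambda_L(wf)=0 .$$
If $L$ misses some $E_j$, then $\pi_L$ contains the factor $M_{E_j}$, which annihilates $wf$. So only transversals contribute. A transversal misses $A$, so $\Lambda_L(wf)=\Lambda_L(w\,Kf)$. Thus $\int Kf\,d\rho=0$ for all $f$, and (P1) gives (3).

*Step 2: isolating $J$.* We show that, for all Borel $B$ and all $\phi_j\in\Phi_j$,
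$$\Lambda_J\Big(1_B\prod_{j\in J}\phi_j\Big)=0.\tag{4}$$

First suppose the shifts are state-determined. Splitting $B$ into finitely many pieces, we may assume that $S(u)=S$ and $\tilde S(u)=\tilde S$ on $B$. By (b) and symmetry, we may assume $J\subset S$. Let $W$ be the union of $S\setminus J$ and a subset of $\tilde S\setminus J$ of size $\min\{|\tilde S\setminus J|,\,s-p+1\}$. Then $|W|\le2(s-p)+1$ and $S\setminus W=J$. Also, either $\tilde S\setminus W\subset J$ or $|\tilde S\setminus W|<p$. So $J$ is the only $p$-set that avoids $W$ and is contained in $S$ or in $\tilde S$.

By (2) there are disjoint $r$-sets $A_j$, $j\in J$, outside $J\cup W$. By (P2), $K\phi_j$ has a bridge $h_j$ from $A_j$. Apply (3) with
$$E_j=\{j\}\cup A_j,\qquad w_j=\phi_j(x_j)-h_j(x_{A_j}).$$
Every transversal avoids $W$, so by (b) only $L=J$ remains. Finally,
$$\pi_Jw=\prod_{j\in J}(\phi_j-K\phi_j)=\pi_J\prod_{j\in J}\phi_j,\tag{5}$$
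which proves (4).

Now suppose $\nu$ has finite support. It suffices to take $B=\{u\}$ for a support point $u$. By (P1) and linear algebra, the indicator of $u$ has a bridge $e_u^A$ from every $r$-set $A$. Choose disjoint $r$-sets $A_j$ outside $J$, and apply (3) with $E_j=\{j\}\cup A_j$ and
$$w_j=\big(\phi_j(x_j)-K\phi_j(u)\big)\,e_u^{A_j}(x_{A_j}).$$
The first factor has mean zero at $u$ and the second has mean zero at every other state, so $Kw_j=0$. For a transversal $L\ne J$, the operator $\pi_L$ integrates out some $x_j$ with $j\in J$, so $\pi_Lw=0$ at $u$. Equation (5) holds at $u$, and (4) follows again.

*Step 3.* The products in (4) are determining, so the $(u,x_J)$-marginal of $\Lambda_J$ is zero. But $\Lambda_J(\Psi)=\Lambda_J(M_{J^c}\Psi)$, and $M_{J^c}\Psi$ depends only on $(u,x_J)$. Hence $\Lambda_J=0$, a contradiction. ∎

We now pass to all time points. Fix a reference time $b(t)\in\{0,\dots,t-1\}$ for each $t\ge1$.

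**Theorem 3.3 (Identifiability without invariant donors).** *Let $N\ge rs+r+s$. Consider the models in which:*

1. *for each $t\ge1$, the donors are $r$-proxies at time $b(t)$, and time $t$ is an $s$-sparse shift of time $b(t)$;*
2. *either all these shifts are state-determined, or $\nu^0$ has finite support.*

*In this class, $P^0,Q^1,\dots,Q^t$ determine the counterfactual distribution (1), for every $t$. They also determine $\nu^t$ and $K^t$, up to one relabelling of the latent states common to all times.*

*Proof.* Take two such models with the same observed laws. Since $b(1)=0$ and $N\ge2r+1$, Theorem 3.1 applies. All latent laws are dominated by those at time $0$, so we may relabel the second model to share $\mathcal U$, $\nu^0$, $G$ and $K^0$ with the first. In particular, either $\nu^0$ has finite support, or the shifts of both models are state-determined.

Suppose the joint laws of $(u,x)$ agree at all times before $t$. At time $t$, both models are then $s$-sparse shifts of the same $(\nu^{b(t)},K^{b(t)})$, and they have the same $Q^t$. By Theorem 3.2 the joint laws agree at time $t$. Induction and (1) finish the proof. ∎

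With $b(t)=0$, the proxy conditions are needed only before the intervention. With $b(t)=t-1$, changes may accumulate until no donor keeps its original mechanism at any state. In both cases $G$ is arbitrary, and the change in each donor is identified too.

For finitely many states there is an explicit synthetic control that never has to find out which donors changed.

**Theorem 3.4 (One function for all time points).** *Let $N\ge rs+r+s$. Suppose that $\nu^0$ has finite support, the donors are $r$-proxies at time $0$, and $y^0$ is integrable. There is a bounded function $h$, depending only on $P^0$, such that*
$$\mathbb E\left(y^t\mid\mathrm{do}(I^t=0),I^t=1\right)=\mathbb E\left(h(x^t)\mid I^t=1\right)$$
*at every time $t$ that is an $s$-sparse shift of time $0$, whether state-determined or not.*

*Proof.* Restrict $\mathcal U$ to the support of $\nu^0$, and let $m(u)=\int y\,G(dy\mid u)$. Define $M_A$ and $e_u^A$ as above, using $K^0$. For $p=0,\dots,s$ we construct bounded functions $h_p(x)$ with
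$$M_{S^c}h_p(u,x)=m(u)\quad\text{for all }u,\text{ all }x\text{ and all }|S|\le p.\tag{6}$$
For $p=0$ take $h_0=\sum_um(u)e^A_u$, with any $r$-set $A$.

Given $h_{p-1}$, define for each state $u$ and each $p$-set $J$
$$c_{u,J}(x_J)=M_{J^c}h_{p-1}(u,x)-m(u).$$
By (6) for $p-1$, integrating any one $x_j$, $j\in J$, against $K^0_j(\cdot\mid u)$ annihilates $c_{u,J}$. Since $N\ge p+(p+1)r$, there are disjoint $r$-sets $A_0,\dots,A_p$ outside $J$. Put
$$d_{u,J}=c_{u,J}\prod_{l=0}^pe_u^{A_l},\qquad h_p=h_{p-1}-\sum_u\sum_{|J|=p}d_{u,J}.$$

Let $|S|=p$, and evaluate $M_{S^c}d_{u,J}$ at a state $v$.

- If $v\ne u$, some $A_l$ misses $S$, and its factor integrates to zero.
- If $v=u$ and $S\ne J$, some $j\in J$ is integrated out, which gives zero.
- If $v=u$ and $S=J$, the result is $c_{u,J}$.

Hence $M_{S^c}h_p(v,x)=M_{S^c}h_{p-1}(v,x)-c_{v,S}(x_S)=m(v)$. Smaller sets $S$ follow by further integration.

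Take $h=h_s$. Under an $s$-sparse shift, (6) says that $\mathbb E(h(x^t)\mid u^t,S,x^t_S)=m(u^t)$, and averaging gives the claim. The construction uses only $G$ and $K^0$. By Theorem 3.1, $P^0$ determines these up to a relabelling, which does not affect (6). ∎

The function $h$ need not be unique, but all choices have the same mean. Replacing $y$ by an indicator gives counterfactual probabilities.

Fewer donors suffice if they are known to remain proxies after the change.

**Proposition 3.5.** *If all shifts are state-determined and the donors are $r$-proxies at every time, Theorem 3.3 holds for $N\ge\max\{2r+1,\,r+2s\}$.*

*Proof.* Only the induction step changes. Write $b=b(t)$. Theorem 3.1, applied at time $t$ with a constant target, gives a map $\tau$ carrying $(\nu^t,K^t)$ to $(\tilde\nu^t,\tilde K^t)$. For $\nu^t$-almost every $u$ and every $j\notin S(u)\cup\tilde S(\tau u)$,
$$K^b_j(\cdot\mid u)=K^t_j(\cdot\mid u)=\tilde K^t_j(\cdot\mid\tau u)=K^b_j(\cdot\mid\tau u).$$
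There are at least $r$ such donors. By overlap, $u$ and $\tau u$ lie almost surely in the set on which all the maps $\theta_A$ of time $b$ are injective. Hence $\tau u=u$ almost surely. ∎

### 3.2 Sensitivity to the assumptions: when identifiability fails

We say identifiability *fails* if two models have the same observed distribution and different counterfactual means.

**Theorem 3.6.** *Let $N\ge r$. Consider models in which the donors are $r$-proxies at time $0$ and time $1$ is an $s$-sparse shift of time $0$.*

1. *If $N<rs+r+s$, identifiability fails, even with binary donors and $r+1$ latent states.*
2. *If $N\le\max\{r+2s-1,\ 2r,\ rs/(2\log(es))\}$, it fails even with finitely many states, state-determined shifts and conditionally independent donors.*
3. *For every $N$, it fails with a Gaussian latent state and one randomly chosen changed donor. For that pre-intervention model, no bounded $h$ is valid under all state-determined $1$-sparse shifts.*

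The constructions are in Appendix B. By part 1, the bound in Theorems 3.3 and 3.4 is exact. If only state-determined shifts are allowed, part 2 shows that it is exact when $r=1$ or $s=1$, and within a factor $O(\log(es))$ in general. We do not know the exact bound for that subclass. Part 3 shows that neither condition 2 of Theorem 3.3 nor finiteness in Theorem 3.4 can be dropped.

### 3.3 Bounding bias when every donor drifts

In practice, the donors outside $S$ may be only nearly unchanged.

**Theorem 3.7.** *Let $h$ be the function constructed in Theorem 3.4, and let $\nu^t\ll\nu^0$. Suppose there is a random set $S$ of at most $s_0\le s$ donors such that, given $(u^t,S,x^t_S)$, the other donors are independent, each with a law within total variation distance $\varepsilon$ of $K^0_j(\cdot\mid u^t)$. Then*
$$\mathrm{Bias}:=\big|\mathbb E\,h(x^t)-\mathbb E\,m(u^t)\big|\le\|h\|_\infty\sum_{q>s-s_0}\binom Nq(2\varepsilon)^q .$$

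*Proof.* Condition on $(u^t,S,x^t_S)$. Write the law of donor $j\notin S$ as $K^0_j+\delta_j$, where $\delta_j$ has total mass zero and norm at most $2\varepsilon$. Expand the product according to the set $L$ of donors that contribute a $\delta_j$. By (6), the term $L=\emptyset$ equals $m(u^t)$. If $1\le|L|\le s-s_0$, integrating the donors outside $S\cup L$ leaves a constant by (6), so the term is zero. Each remaining term is at most $\|h\|_\infty(2\varepsilon)^{|L|}$ in absolute value. ∎

The constant $\|h\|_\infty$ is computed from pre-intervention data, and the analyst supplies $s_0$ and $\varepsilon$. The constant can be large when the proxies are weak.

## 4 Experiments

We illustrate Theorems 3.4 and 3.7 by exact calculation. Let $u\in\{0,1\}$, and let the untreated target equal $u$. Take three binary donors with $P(x_j=1\mid u)=\tfrac14+\tfrac u2$. Under invariance, each $z_j=2x_j-\tfrac12$ is a valid synthetic control. The function
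$$h=z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3$$
satisfies (6) with $p=1$. Indeed, fixing $z_1$ and averaging over the other two donors gives $2uz_1+u^2-2u^2z_1=u$.

After the intervention let $P(u=1)=0.3$, so the counterfactual mean is $0.3$.

| Change in the donors | $\mathbb Ez_1,\ \mathbb Ez_2,\ \mathbb Ez_3$ | Median | $\mathbb Eh$ |
|---|---|---|---|
| Donor 1 is set to 1 | 1.5, 0.3, 0.3 | 0.3 | 0.3 |
| Donor 1 is set to 1 if $u=0$, donor 2 if $u=1$ | 1.35, 0.45, 0.3 | 0.45 | 0.3 |
| A uniformly random donor is set to 1 | 0.7, 0.7, 0.7 | 0.7 | 0.3 |
| Every success probability rises by 0.05 | 0.4, 0.4, 0.4 | 0.4 | 0.31 |

A majority rule is correct only in the first row. In the third row the three single-donor controls agree on the wrong answer, while $h$ is exact.

## 5 Conclusion

Synthetic control models can be identified without any invariant donor. It is enough that few donors change at each latent state and that the pool is sufficiently redundant. For finitely many states we found the exact amount of redundancy needed, and one function that is valid at all time points.

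The results concern population distributions. They assume overlap, an invariant untreated target, and that changed donors do not respond to the noise of unchanged ones. Estimation rates for continuous latent states remain open, as does the logarithmic gap for state-determined shifts.

## References

- Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA*.
- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Alqallaf, F., Van Aelst, S., Yohai, V. and Zamar, R. (2009). Propagation of outliers in multivariate data. *Ann. Statist.*
- Chandler, K. (1997). Regularity of the powers of an ideal. *Comm. Algebra*.
- Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.
- He, P., Li, Y., Shi, X. and Miao, W. (2024, revised 2026). A robust regression approach to synthetic control with interference. arXiv:2411.01249.
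- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- O'Riordan, M. and Gilligan-Lee, C. (2024). Spillover detection for donor selection in synthetic control models. arXiv:2406.11399.
- Qiu, H., Shi, X., Miao, W., Dobriban, E. and Tchetgen Tchetgen, E. (2024). Doubly robust proximal synthetic controls. *Biometrics*. arXiv:2210.02014.
- Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.
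- Schölkopf, B. et al. (2021). Toward causal representation learning. *Proc. IEEE*.
- Shi, X., Li, K., Miao, W., Hu, M. and Tchetgen Tchetgen, E. (2021). Theory for identification and inference with synthetic controls. arXiv:2108.13935.
- Sun, B., Liu, Z. and Tchetgen Tchetgen, E. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika*.
- Yu, M., Shi, X. and Tchetgen Tchetgen, E. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.
- Zeitler, J., Vlontzos, A. and Gilligan-Lee, C. (2023). Non-parametric identifiability and sensitivity analysis of synthetic control models. *CLeaR*. arXiv:2301.07656.
- Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference for a hidden treatment. Preprint.

## Appendix A. Models that satisfy the technical conditions

**Finitely many states.** Condition (P1) says that, for each $r$-set $A$, the laws of $x_A$ at the different states are linearly independent. Every function of $u$ then has a bridge from every $r$-set, which gives (P2).

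**A common donor mechanism.** If all $K_j$ are equal, (P2) holds by renaming coordinates.

**Factor models.** Let $x_j=f_j(u)+\epsilon_j$, where the errors are independent of each other and of $u$, and their characteristic functions $\psi_j$ have no zeros. Suppose $f_A=(f_j)_{j\in A}$ is injective for every $r$-set $A$. If $\rho$ is as in (P1), taking Fourier transforms shows that its image under $f_A$ is zero. Hence $\rho=0$, and (P1) holds.

For (P2), let $\Phi_j$ consist of sines and cosines. It suffices to bridge $v(u)=e^{i\omega\cdot f_A(u)}$ from each $r$-set $B$. Write $\psi_B(\xi)=\prod_{j\in B}\psi_j(\xi_j)$.

- *Linear case.* Let $u\in\mathbb R^r$, and let any $r$ loadings be linearly independent. Then $\omega\cdot f_A=\xi\cdot f_B$ for some $\xi$, and $e^{i\xi\cdot x_B}/\psi_B(\xi)$ is a bridge.
- *Non-linear case.* Let $\mathcal U$ be a compact smooth manifold, and let each $f_B$ be a smooth embedding. Suppose $1/|\psi_j|$ grows at most polynomially, as for Laplace errors. Then $v=V\circ f_B$ for a smooth, compactly supported $V$. The function $\xi\mapsto\int V(z)e^{-i\xi\cdot z}dz/\psi_B(\xi)$ is integrable, and its inverse Fourier transform is a bounded bridge.

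## Appendix B. Constructions for Theorem 3.6

In every construction, the two times are independent, the intervention is deterministic and the treated outcome is constant. It therefore suffices to give two shifts of one pre-intervention model with the same $Q^1$ and different latent laws. The target can be taken to be the indicator of a set on which those laws differ. Discarding donors preserves a counterexample, so in parts 1 and 2 we treat the largest $N$.

### Part 1

Let $N=(r+1)(s+1)-2$. Take states $u=0,\dots,r$, uniform at time $0$, and Bernoulli donors with distinct success probabilities $p_u\in(0,1)$. Condition (P1) holds by the Vandermonde determinant.

Polynomials of degree at most $N$ form a space of dimension $N+1$. So there are $N+2$ coefficients $a_{u,q}$, not all zero, with
$$\sum_{u=0}^r\sum_{q=0}^sa_{u,q}f^{(q)}(p_u)=0\quad\text{whenever }\deg f\le N.\tag{7}$$
Taking $f=1$ gives $\sum_ua_{u,0}=0$. Since $(r+1)s\le N$, Hermite interpolation for $f'$ lets us prescribe all the values $f^{(q)}(p_u)$ with $1\le q\le s$ freely. Hence some $a_{u,0}$ is non-zero.

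On the finite set of triples $(u,S,x_S)$ with $|S|\le s$, define
$$\sigma(u,S,x_S)=a_{u,|S|}\,|S|!\prod_{j\in S}(2x_j-1).$$
Its $u$-marginal is $a_{u,0}$, so its total mass is zero. For small $\eta>0$, adding $\pm\eta\sigma$ to the uniform law gives two laws of $(u,S,x_S)$. These define two $s$-sparse shifts with different latent laws.

The two probabilities of any outcome $x$ differ by $2\eta$ times the left side of (7), with $f(p)=\prod_jp^{x_j}(1-p)^{1-x_j}$. They are therefore equal.

### Part 2

*The case $N=r+2s-1$.* We use a Reed–Solomon code. The states are the polynomials of degree less than $r$ over a prime field with more than $N$ elements, uniform at time $0$. Donor $j$ reports $u(j)$, so any $r$ donors determine $u$.

The states $0$ and $\prod_{j=1}^{r-1}(z-j)$ differ at exactly $2s$ donors. Take a vector that follows each state on $s$ of these donors, and both states elsewhere. This vector arises from a point mass at either state by changing $s$ donors. The same example shows that the term $r+2s$ in Proposition 3.5 is necessary.

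*A template for the other two cases.* Take states $u=0,\dots,n+1$ and $p_u=(u+1)/(n+3)$. At time $1$, $n$ donors are independent Bernoulli$(p_u)$ and any others equal $0$. Let the two latent laws have weights $2^{-n}\binom{n+1}u$, on the even states and on the odd states respectively. They give the same $Q^1$, because an $(n+1)$-th finite difference annihilates polynomials of degree at most $n$.

At time $0$, $u$ is uniform and the donors behave in the same way, except that those in a set $S(u)$ report the value $u+2$. This value reveals the state. So, by the Vandermonde determinant, (P1) holds for $A$ if
$$\#\{u:S(u)\cap A=\emptyset\}\le1+\#\{\text{Bernoulli donors in }A\}.\tag{8}$$

*The case $N=2r$.* Take $n=2r-1$, and let each $S(u)$ be a single donor. Assign two states to the constant donor and one to every other donor. If $A$ contains the constant donor, both sides of (8) equal $r$. Otherwise both equal $r+1$.

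*The case $N=\lfloor rs/(2\log(es))\rfloor$.* By the first case we may assume $N\ge r+2s$. Take $n=N$, and choose the $S(u)$ independently and uniformly among the $s$-sets. Each misses a given $r$-set with probability at most $e^{-rs/N}\le(es)^{-2}$. As $(N+2)/(r+2)\le N/r\le s$, the probability that (8) fails for some $A$ is at most
$$\binom Nr\binom{N+2}{r+2}(es)^{-2(r+2)}\le(es)^{2r+2}(es)^{-2(r+2)}<1 .$$
So a suitable choice of the sets $S(u)$ exists.

### Part 3

Let $\varphi$ be the standard normal density. At time $0$, let $u$ and the $\epsilon_j$ be independent standard normal variables, with $x_j=u+\epsilon_j$ and $y=u$. By Appendix A, the donors are $r$-proxies.

Let $a$ be smooth and compactly supported, with $\int a=1$. At time $1$, let $S=\{j\}$ for a uniformly random $j$. Given $j$, let $(u,x_j)$ have density
$$\tfrac12\varphi(u)\,\varphi\big(\tfrac{x_j-u}2\big)\ \pm\ \eta\,\big\{a'(u)+Na(u)(x_j-u)\big\}\,\varphi(x_j-u).$$
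For small $\eta>0$, both signs give probability densities. The two resulting densities of $x$ differ by
$$2\eta\int\frac{\partial}{\partial u}\Big[a(u)\prod_{i=1}^N\varphi(x_i-u)\Big]du=0 .$$
The latent densities are $\varphi\pm\eta a'$, so the counterfactual means are $\mp\eta$.

Each of the two models is an average of $N$ shifts with a fixed changed donor. A bounded $h$ valid for all such shifts would be valid for both averages. This is impossible, since the averages have the same $Q^1$ and different counterfactual means. ∎
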